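# Set-valued lifting for conic mixed-integer programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Atamtürk and Narayanan lift a conic inequality by giving each fixed variable a vector coefficient, and show that superadditivity makes such lifting sequence-independent. For bounded sets and arbitrary proper cones, we determine the strength of this procedure and then go beyond it. Their lifting set is superadditive exactly when the scalar lifting functions along the extreme rays of the dual cone are. For nonnegative integer variables fixed at zero, their inequalities together are equivalent to the linear liftings along those rays. We prove a sequence-independent lifting theorem in which the coefficients are convex sets. It contains their theorem and is strictly stronger for every cone of dimension at least two. If the scalar lifting functions are superadditive in all dual directions, a single inequality with set coefficients implies every linear and every vector lifting of the original inequality. Finally, we consider a bounded conic constraint that involves $n$ binary variables through one linear form. With no superadditivity assumption, we give systems of at most $n+1$ conic constraints, each describing the convex hull over an explicit $n$-simplex, provided the vertices of that simplex are feasible.

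**Keywords** Lifting · Superadditivity · Conic integer programming · Extended formulations

**Mathematics Subject Classification** 90C11 · 90C25 · 90C57

## 1 Introduction

The feasible region of a conic mixed-integer program consists of the mixed-integer points $x$ with

$$b-Ax\in\mathcal C,$$

where $\mathcal C$ is a proper cone (closed, convex, pointed, and with nonempty interior). One way to obtain cuts for such a region is to fix some variables, find a *seed* inequality for the resulting restriction, and lift the fixed variables back into it. In the linear case, a superadditive lifting function allows all coefficients to be computed independently of each other [3, 8, 18].

Atamtürk and Narayanan [4] carry this principle over to a seed defined by a proper cone $\mathcal K$. Each lifted variable receives a vector coefficient, chosen from a *lifting set*. Their main result, Theorem 3 of [4], is that coefficients from any superadditive subset of the lifting set give a valid inequality. In contrast to the linear theory, it comes with no guarantee on the strength of that inequality.

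Other work on nonlinear lifting concerns scalar inequalities. Richard and Tawarmalani [14] lift linear inequalities for nonlinear programs, and Lodi et al. [12] lift linear disjunctive cuts for conic programs. Gu et al. [7] allow nonlinear lifting terms for bilinear sets. For the hypograph of a concave function of one linear form, Ahmed and Atamtürk [1], Shi et al. [17], and recently Li et al. [11] obtain facets by lifting. That convex hull is a polyhedron. The hulls considered here involve several continuous variables and are generally not polyhedral.

**Contributions** We assume throughout that the feasible set and its restrictions are bounded.

We first show that the dual directions in which vector coefficients never lose strength are exactly the extreme rays of $\mathcal K^*$. This turns the superadditivity condition in Theorem 2 of [4] into a scalar test (Theorem 1). For nonnegative integer variables fixed at zero, it also identifies the closure of all vector liftings (Theorem 2).

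Our main result replaces vector coefficients by convex sets (Theorem 3). It improves Theorem 3 of [4] in three respects.

- If all scalar lifting functions are superadditive, one inequality implies every linear lifting in every dual direction, extreme or not (Theorem 4). For every $\mathcal K$ of dimension at least two, there are instances in which it gives the convex hull while all vector liftings are redundant (Proposition 1).
- If the lifted columns lie in a closed pointed convex cone, valid set coefficients are given by an explicit formula, with no superadditivity assumption (Theorem 5).
- If the seed variables are continuous, the lifted columns lie on a ray, and the lifting set is superadditive, that formula yields one inequality implying all vector liftings (Theorem 5). Matching it may take $2^{k/2}$ vector liftings for the second-order cone of dimension $k+2$ (Proposition 2).

We also treat seeds that contain binary variables, when all binary variables enter through one linear form. Under a feasibility condition, a linear number of conic constraints implies the exactly lifted inequality of [17] for every linear function of the continuous variables at once (Theorem 6).

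**Outline** Section 2 analyzes vector coefficients, and Sect. 3 develops lifting with set coefficients. Section 4 applies to constraints with one linking form. Section 5 specializes the results to linear cones, and Sect. 6 records their limitations.

Sums of sets are Minkowski sums, $\mathcal K^*$ is the dual cone, $\alpha_+=\max\{\alpha,0\}$, and $\inf\emptyset=+\infty$. One system *implies* another if its real solutions, with auxiliary variables projected out, satisfy the other.

## 2 Conic lifting with vector coefficients

Let $X^i\subseteq\mathbb R^{n_i}$ be mixed-integer sets with $0\in X^i$ for $i\ge1$, and let

$$S:=\Big\{(x^0,\dots,x^n)\in X^0\times\dots\times X^n:\ b-\sum_{i=0}^nA^ix^i\in\mathcal C\Big\}.$$

For $v\in\mathbb R^m$, put $S^0(v):=\{x^0\in X^0: b-v-A^0x^0\in\mathcal C\}$. We assume that $S$ and all $S^0(v)$ are bounded and that $S^0(0)\ne\emptyset$. The seed is an inequality

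$$s(x^0):=h-F^0x^0\in\mathcal K \tag{1}$$

valid for $S^0(0)$, where $\mathcal K\subseteq\mathbb R^p$ is a proper cone. We call a nonzero $y\in\mathcal K^*$ a *direction*, and call it *extreme* if it spans an extreme ray of $\mathcal K^*$. Recall that $d\in\mathcal K$ if and only if $y'd\ge0$ for all extreme $y$.

**Definition 1** A *vector lifting* of (1) is an inequality

$$s(x^0)-\sum_{i=1}^nF^ix^i\in\mathcal K \tag{2}$$

valid for $S$. For a direction $y$, a *$y$-lifting* is an inequality $y's(x^0)\ge\sum_{i=1}^n\pi_i'x^i$ valid for $S$.

All inequalities derived from (1) in [4], sequentially or not, are vector liftings. Every vector lifting is equivalent to a family of $y$-liftings, one for each extreme $y$.

**Definition 2** The *slack set*, the *lifting set*, and the *scalar lifting functions* of (1) are

$$G(v):=s(S^0(v)),\qquad \Phi(v):=\{d\in\mathbb R^p: G(v)-d\subseteq\mathcal K\},\qquad \varphi_y(v):=\inf_{g\in G(v)}y'g.$$

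A direction $y$ is *tight* if $\varphi_y(0)=0$.

Our $\Phi$ is the set $\Phi_0$ of [4]. Fix a set $D\subseteq\mathbb R^m$ that is closed under addition and contains $A^it$ for all $t\in X^i$ and $i\ge1$. A parametrized set $\Omega$ is *superadditive* on $D$ if $\Omega(u)+\Omega(v)\subseteq\Omega(u+v)$ for all $u,v\in D$. Theorem 3 of [4], where $D=\mathbb R^m$, states that (2) is valid whenever $F^it\in\Omega(A^it)$ for all $t\in X^i$ and $i\ge 1$, for some superadditive $\Omega\subseteq\Phi$. It is useful to allow smaller $D$. Indeed, if some $G(u)$ is empty, then $\Phi(u)+\Phi(-u)=\mathbb R^p\not\subseteq\Phi(0)$, so $\Phi$ is not superadditive on $\mathbb R^m$.

The set $\Phi(v)$ consists of the lower bounds of $G(v)$ in the order defined by $\mathcal K$. The next lemma tells how close such bounds come to the set they bound. It is a finite-dimensional form of Hervé's characterization of extreme points by envelopes [2], and we include a proof.

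**Lemma 1** *A direction $y$ is extreme if and only if*

$$\sup\{y'd: W-d\subseteq\mathcal K\}=\inf_{w\in W}y'w \tag{3}$$

*for every nonempty bounded set $W\subseteq\mathbb R^p$.*

*Proof* The left side of (3) never exceeds the right side. Let $y$ be extreme, and choose $e\in\operatorname{int}\mathcal K$ with $y'e=1$. Then $y$ is an extreme point of the compact convex set $U:=\{u\in\mathcal K^*:u'e=1\}$. The function $\psi(u):=\inf_{w\in W}u'w$ is continuous because $W$ is bounded. Hence $E:=\operatorname{conv}\{(u,\psi(u)):u\in U\}$ is compact.

Since $y$ is an extreme point of $U$, the only point of $E$ with first component $y$ is $(y,\psi(y))$. So for $\epsilon>0$ we may separate $(y,\psi(y)-\epsilon)$ strictly from $E$: there are $c$ and $\gamma$ with

$$c'u+\gamma\psi(u)>c'y+\gamma(\psi(y)-\epsilon)\quad\text{for all }u\in U.$$

Taking $u=y$ shows that $\gamma>0$, and we scale so that $\gamma=1$. The vector $d:=(c'y+\psi(y)-\epsilon)e-c$ satisfies $u'd<\psi(u)$ on $U$. Thus $W-d\subseteq\mathcal K$. As $y'd=\psi(y)-\epsilon$, equation (3) follows.

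If $y$ is not extreme, write $y=y_1+y_2$ with linearly independent $y_1,y_2\in\mathcal K^*$. Choose $w$ with $y_1'w=1$ and $y_2'w=-1$, and let $W=\{w,-w\}$. The right side of (3) is $0$, whereas every feasible $d$ has $y_1'd\le-1$ and $y_2'd\le-1$. □

Theorem 2 and Corollary 2 of [4] derive sequence independence from superadditivity of $\Phi$. We can now express this condition in scalar terms.

**Theorem 1** *The lifting set $\Phi$ is superadditive on $D$ if and only if $\varphi_y$ is superadditive on $D$ for every extreme $y$. In that case every extreme direction is tight.*

*Proof* By Lemma 1, $\sup_{d\in\Phi(v)}y'd=\varphi_y(v)$ for extreme $y$; both sides are $+\infty$ if $G(v)=\emptyset$. Taking suprema in $\Phi(u)+\Phi(v)\subseteq\Phi(u+v)$ gives $\varphi_y(u)+\varphi_y(v)\le\varphi_y(u+v)$.

Conversely, suppose that these inequalities hold, and let $\alpha\in\Phi(u)$ and $\beta\in\Phi(v)$. Then $y'(\alpha+\beta)\le\varphi_y(u+v)$ for every extreme $y$, so $\alpha+\beta\in\Phi(u+v)$.

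Finally, $0\le\varphi_y(0)<\infty$, so $2\varphi_y(0)\le\varphi_y(0)$ forces $\varphi_y(0)=0$. □

The same lemma determines what vector liftings achieve together, whether or not $\Phi$ is superadditive.

**Theorem 2** *Suppose that $X^i\subseteq\mathbb Z_+$ for $i=1,\dots,n$. A point satisfies all vector liftings of (1) if and only if it satisfies all $y$-liftings with $y$ extreme.*

*Proof* The "if" part was noted after Definition 1. For the converse, write $x=(x^1,\dots,x^n)$, and let $y's(x^0)\ge\pi'x$ be a $y$-lifting with $y$ extreme. Choose $e$ with $y'e=1$, and put

$$W:=\{0\}\cup\left\{\frac{s(x^0)-(\pi'x)e}{\mathbf 1'x}:\ (x^0,x)\in S,\ x\ne0\right\}.$$

This set is bounded, since $S$ is bounded and the denominators are at least one. Moreover, $\inf_{w\in W}y'w=0$. By Lemma 1, for each $\epsilon>0$ there is a $d$ with $W-d\subseteq\mathcal K$ and $-\epsilon\le y'd\le0$.

Let $F^i:=\pi_ie+d$. Inequality (2) holds at the points of $S$ with $x\ne0$ by the choice of $d$, and at those with $x=0$ by (1). It is therefore a vector lifting, and it implies $y's(x^0)\ge\pi'x+(y'd)\mathbf 1'x$. Now let $\epsilon\to0$. □

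Thus vector coefficients have two limitations. They capture only the liftings in extreme directions, and they may need many inequalities to do so.

## 3 Sequence-independent lifting with set coefficients

A vector $d\in\Phi(v)$ covers the slack set by a translated cone, $G(v)\subseteq d+\mathcal K$. We now allow covers of arbitrary shape. Ordering sets by reverse inclusion after adding $\mathcal K$, as we do below, is standard in set optimization [9].

**Definition 3** A *superadditive system* on $D$ assigns to each $v\in D$ a family $\mathcal O(v)$ of subsets of $\mathbb R^p$ such that

(a) $G(v)\subseteq P+\mathcal K$ for all $P\in\mathcal O(v)$;

(b) for all $u,v\in D$, $P\in\mathcal O(u)$, and $Q\in\mathcal O(v)$, some $R\in\mathcal O(u+v)$ satisfies $R\subseteq P+Q+\mathcal K$.

If each $\mathcal O(v)$ consists of one set $\Lambda(v)$, we call $\Lambda$ a *superadditive cover*.

For $H\subseteq\mathbb R^{n_i}\times\mathbb R^p$, write $H(t):=\{d:(t,d)\in H\}$.

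**Theorem 3** *Let $\mathcal O$ be a superadditive system on $D$, and let $H^i\subseteq\mathbb R^{n_i}\times\mathbb R^p$ be convex for $i=1,\dots,n$. Suppose that for every $i$ and every $t\in X^i$, the set $H^i(t)+\mathcal K$ contains a member of $\mathcal O(A^it)$. Then*

$$s(x^0)\in\mathcal K+\sum_{i=1}^nH^i(x^i) \tag{4}$$

*is a convex constraint valid for $S$.*

*Proof* The solution set of (4) is a projection of the convex set defined by $s(x^0)-\sum_id^i\in\mathcal K$ and $(x^i,d^i)\in H^i$.

Let $(x^0,\dots,x^n)\in S$ and $v:=\sum_{i\ge1}A^ix^i$. Choose $P_i\in\mathcal O(A^ix^i)$ with $P_i\subseteq H^i(x^i)+\mathcal K$. Repeated use of (b) gives an $R\in\mathcal O(v)$ with $R\subseteq\sum_iP_i+\mathcal K$. By (a),

$$s(x^0)\in G(v)\subseteq R+\mathcal K\subseteq\mathcal K+\sum_iH^i(x^i).\qquad\square$$

Each $H^i$ is chosen independently of the others. Theorem 3 of [4] is the special case in which $\mathcal O(v)$ consists of the singletons $\{d\}$, $d\in\Omega(v)$, and $H^i$ is the graph of $t\mapsto F^it$.

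For a superadditive cover $\Lambda$ we may take

$$H^i:=\operatorname{conv}\{(t,d):t\in X^i,\ d\in\Lambda(A^it)\}.$$

With this choice we refer to (4) as the *$\Lambda$-inequality*. Its strength can be checked one direction at a time.

**Lemma 2** *If $\inf_{d\in\Lambda(v)}y'd=\varphi_y(v)$ for all $v\in D$, then the $\Lambda$-inequality implies every $y$-lifting.*

*Proof* Let $y's(x^0)\ge\sum_i\pi_i'x^i$ be a $y$-lifting. Apply it to the points of $S$ with $x^i=t$ and $x^j=0$ for $j\notin\{0,i\}$. This gives $\pi_i't\le\varphi_y(A^it)$ for all $t\in X^i$. Hence $\pi_i't\le y'd$ for all $(t,d)\in H^i$, by convexity. Multiplying (4) by $y$ completes the proof. □

The natural candidate for a cover is the compact set $\Gamma(v):=\operatorname{cl\,conv}G(v)$.

**Theorem 4** *The map $\Gamma$ is a superadditive cover on $D$ if and only if $\varphi_y$ is superadditive on $D$ for every direction $y$. In that case:*

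(i) *The $\Gamma$-inequality implies every $y$-lifting for every direction $y$, and hence every vector lifting.*

(ii) *Suppose that the lifted variables $x_1,\dots,x_n$ are binary and every $G(A^i)$ is nonempty. For $x\in[0,1]^n$, the $\Gamma$-inequality reads*

$$s(x^0)\in\mathcal K+\sum_{i=1}^nx_i\,\Gamma(A^i), \tag{5}$$

*and it is equivalent to the collection of all $y$-liftings over all directions.*

*Proof* Condition (a) is clear. The set $\Gamma(u)+\Gamma(v)+\mathcal K$ is closed and convex. By separation, it contains $\Gamma(u+v)$ if and only if $\varphi_y(u+v)\ge\varphi_y(u)+\varphi_y(v)$ for all directions $y$. If $\Gamma(u)$ or $\Gamma(v)$ is empty, both statements say that $\Gamma(u+v)$ is empty. This proves the equivalence, and (i) follows from Lemma 2.

For (ii), superadditivity gives $\varphi_y(0)=0$ for all $y$, so $\Gamma(0)+\mathcal K=\mathcal K$. Since $H^i(t)=(1-t)\Gamma(0)+t\Gamma(A^i)$ for $t\in[0,1]$, we obtain (5). By separation again, (5) is equivalent to the inequalities $y's(x^0)\ge\sum_i\varphi_y(A^i)x_i$. These are valid by Theorem 3, so they are $y$-liftings. Together with (i), this proves (ii). □

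The hypothesis of Theorem 4 concerns all directions, so it asks for more than superadditivity of $\Phi$. The next construction needs neither hypothesis.

**Theorem 5** *Let $D$ be a closed pointed convex cone, and let $\ell'v>0$ for all $v\in D\setminus\{0\}$. Define $\Lambda(0):=\{0\}$ and*

$$\Lambda(v):=\operatorname{conv}\bigcup_{w\in v+D}\frac{\ell'v}{\ell'w}\,G(w),\qquad v\in D\setminus\{0\}.$$

(i) *The map $\Lambda$ is a superadditive cover on $D$.*

(ii) *If $D$ is a ray and $X^0$ is convex, the $\Lambda$-inequality implies every $y$-lifting for every tight direction $y$.*

(iii) *Under the assumptions of (ii), $\Phi$ is superadditive on $D$ if and only if every extreme direction is tight. In that case the $\Lambda$-inequality implies every vector lifting.*

*Proof* (i) Condition (a) follows from (1) for $v=0$, and by taking $w=v$ otherwise. Condition (b) is trivial if $u=0$ or $v=0$. Otherwise, let $w\in u+v+D$ and $g\in G(w)$. Since $w$ belongs to both $u+D$ and $v+D$,

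$$\frac{\ell'(u+v)}{\ell'w}\,g=\frac{\ell'u}{\ell'w}\,g+\frac{\ell'v}{\ell'w}\,g\in\Lambda(u)+\Lambda(v).$$

The set on the right is convex, so it contains $\Lambda(u+v)$.

(ii) Because $X^0$ is convex, $\varphi_y$ is convex. If $y$ is tight, it follows that

$$\varphi_y(v)\le\varphi_y(\tau v)/\tau\quad\text{for all }\tau\ge1. \tag{6}$$

For $v\neq0$ on the ray $D$, we have $v+D=\{\tau v:\tau\ge1\}$. Hence $\inf_{d\in\Lambda(v)}y'd=\inf_{\tau\ge1}\varphi_y(\tau v)/\tau=\varphi_y(v)$. For $v=0$ both sides vanish. Now apply Lemma 2.

(iii) If $y$ is tight and $u,v\in D\setminus\{0\}$, then (6) gives $\varphi_y(u)\le\frac{\ell'u}{\ell'(u+v)}\varphi_y(u+v)$, and likewise for $v$. Adding the two inequalities shows that $\varphi_y$ is superadditive. The equivalence now follows from Theorem 1, and the last claim follows from (ii). □

The $\Lambda$-inequality can be passed to a conic solver. Suppose that $X^0=\mathbb R^{n_0}$ and that the lifted variables are binary, with columns $A^i=a_ir$, where $a_i>0$ and $r\neq0$. Suppose also that $\{(\sigma,z):\sigma\ge0,\ b-\sigma r-A^0z\in\mathcal C\}$ is bounded. For $D=\mathbb R_+r$, the $\Lambda$-inequality is

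$$\begin{aligned}
&h-F^0x^0-\sum_{i=1}^n(\lambda_ih-F^0z^i)\in\mathcal K,\\
&\lambda_ib-a_ix_ir-A^0z^i\in\mathcal C,\qquad 0\le\lambda_i\le x_i\le1,\qquad i=1,\dots,n.
\end{aligned} \tag{7}$$

Indeed, if $\lambda_i=0$, boundedness forces $x_i=0$ and $z^i=0$. If $\lambda_i>0$, the second line says that $z^i/\lambda_i\in S^0(\tau a_ir)$ with $\tau=x_i/\lambda_i\ge1$. Hence $\lambda_ih-F^0z^i$ ranges over $x_i\bigcup_{\tau\ge1}\tau^{-1}G(\tau a_ir)$. This set is convex, because the second line is a convex constraint, so it equals $x_i\Lambda(a_ir)$.

Perspective constraints of this kind go back to disjunctive convex programming [6]. Multipliers bounded by binary variables appear in the convexification of rank-one functions with indicator variables [10, 15].

We now show that both limitations of vector coefficients actually occur.

**Proposition 1** *For every proper cone $\mathcal K\subseteq\mathbb R^p$ with $p\ge2$ and every $n\ge1$, there are a set $S$ with $n$ binary variables and a seed (1) with the following properties. The lifting set $\Phi$ is superadditive on $D$. No vector lifting cuts off any point of the continuous relaxation. Inequality (5) cuts off such points, and adding it gives $\operatorname{conv}(S)$.*

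*Proof* Fix $\bar y\in\operatorname{int}\mathcal K^*$, and let

$$S:=\{(x^0,x)\in\mathbb R^p\times\{0,1\}^n:\ x^0\in\mathcal K,\ \ \mathbf 1'x-\tfrac12\le\bar y'x^0\le n\},$$

with seed $x^0\in\mathcal K$. Let $r$ be the common column of the binary variables, and let $D=\mathbb R_+r$. Put $\kappa(y):=\min\{y'g:g\in\mathcal K,\ \bar y'g=1\}\ge0$. Then $\varphi_y(\sigma r)=\kappa(y)(\sigma-\frac12)_+$ for $0\le\sigma\le n+\frac12$, and $\varphi_y(\sigma r)=+\infty$ for larger $\sigma$. These functions are superadditive, so $\Phi$ is superadditive and Theorem 4 applies.

Since $p\ge2$, each extreme $y$ lies on the boundary of $\mathcal K^*$, and so $\kappa(y)=0$. Hence $\Phi(r)=-\mathcal K$. Every vector lifting has $F^i\in\Phi(r)$, so it follows from $x^0\in\mathcal K$ and $x\ge0$.

Inequality (5) reads $x^0\in\mathcal K$, $\bar y'x^0\ge\frac12\mathbf 1'x$. It cuts off the points with $x^0=0$ and $\mathbf 1'x=\frac12$. Write $\sigma=\mathbf 1'x$ and $x^0=\tau g$, with $g\in\mathcal K$ and $\bar y'g=1$. The strengthened relaxation requires $\max\{\sigma/2,\sigma-\frac12\}\le\tau\le n$. The lower bound is the piecewise linear interpolant of $(\sigma-\frac12)_+$ at the integers. Moreover, $x$ is a convex combination of binary vectors with sums $\lfloor\sigma\rfloor$ or $\lceil\sigma\rceil$. Hence $(\tau g,x)$ is a convex combination of points of $S$ whose first components are multiples of $g$. □

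**Proposition 2** *Let $\mathcal K$ be the second-order cone in $\mathbb R^{k+2}$, $k\ge1$. There is an instance of (7) with one binary variable and superadditive $\Phi$ in which at least $2^{k/2}$ vector liftings must be added to the continuous relaxation in order to imply (7).*

*Proof* Let

$$S:=\{(z_0,z,x)\in\mathbb R\times\mathbb R^k\times\{0,1\}:\ \|(z_0,z)\|\le1,\ \ \|z\|\le2(1-x)\},$$

with seed $\|(z_0,z)\|\le1$. The restriction is the unit ball, so all extreme directions are tight and Theorem 5 applies. For every unit vector $w\in\mathbb R^k$, the inequality $1-w'z\ge x$ is a lifting in a tight direction, so (7) implies it. Thus (7) cuts off all the points $(0,w/\sqrt2,\frac12)$, each of which lies in the continuous relaxation.

A vector lifting has the form $\|(z_0,z)-cx\|\le1+(R-1)x$, with $c=(c_0,c_1)$. Validity at $(\pm1,0,1)$ gives $R\ge\sqrt{1+\|c\|^2}$. If the inequality cuts off $(0,w/\sqrt2,\frac12)$, then

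$$\frac12-\frac{c_1'w}{\sqrt2}+\frac{\|c\|^2}4>\frac{(1+R)^2}4\ge\frac12+\frac R2+\frac{\|c\|^2}4 .$$

Hence $c_1\ne0$, and $w$ lies in the cap $\{w:\hat c'w\ge1/\sqrt2\}$, where $\hat c=-c_1/\|c_1\|$.

We bound the size of this cap by the usual volume argument [5]. For $w$ in the cap and $0\le t\le1$, we have $\|tw-\hat c/\sqrt2\|^2\le t^2-t+\frac12\le\frac12$. So the sector spanned by the cap lies in a ball of radius $1/\sqrt2$, and the cap contains at most a fraction $2^{-k/2}$ of the sphere. At least $2^{k/2}$ such caps are needed to cover the sphere. □

## 4 An application to constraints with one linking form

Theorem 5(ii) assumes that the seed variables range over a convex set. In this section we allow binary variables in the seed. Consider

$$S=\{(x,z)\in X\times\mathbb R^q:\ (a'x,z)\in Z\},\qquad Z:=\{(\sigma,z):b-\sigma r-Bz\in\mathcal C\},$$

where $X\subseteq\mathbb R^n$ and $Z$ is nonempty and bounded. Write $Z(\sigma)$ for the sections of $Z$. For $c\in\mathbb R^q$, define the convex function $f_c(\sigma):=\inf\{c'z:z\in Z(\sigma)\}$. Let

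$$\hat Z:=\{(\lambda,\sigma,z):\lambda\ge0,\ \lambda b-\sigma r-Bz\in\mathcal C\}.$$

By boundedness, the only point of $\hat Z$ with $\lambda=0$ is the origin.

For a fixed $c$, the relaxation $c'z\ge f_c(a'x)$ is of the type studied in [1, 11, 17]. We wish to impose a lifted inequality for all $c$ at once. The lifted inequalities contain values of $f_c$ with negative weights. They therefore correspond to differences of the sets $Z(\sigma)$, and the Minkowski sum in (5) is not directly available. We get around this by using the description of the convex order through the functions $(\sigma-\beta)_+$ [16].

Let $\beta_0,\dots,\beta_N\in\mathbb R$, and let $w_0,\dots,w_N$ be affine functions on $\mathbb R^n$, of any sign, with $\sum_lw_l(x)=1$ and $\sum_l\beta_lw_l(x)=a'x$. Put

$$u(x,\beta):=\sum_lw_l(x)(\beta_l-\beta)_+.$$

Let $\gamma_1<\dots<\gamma_M$ be the distinct values among the $\beta_l$, and consider the conic system

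$$\begin{aligned}
&(\lambda_k,\sigma_k,z^k)\in\hat Z\quad(k=1,\dots,M),\qquad \sum_{k=1}^M(\lambda_k,\sigma_k,z^k)=(1,a'x,z),\\
&\sum_{j>k}(\sigma_j-\beta\lambda_j)\ge u(x,\beta)\qquad\text{for }\beta\in\{\gamma_k,\gamma_{k+1}\},\quad k=1,\dots,M-1.
\end{aligned} \tag{8}$$

**Proposition 3** *If $u(x,\beta)\le(a'x-\beta)_+$ for all $x\in X$ and $\beta\in\mathbb R$, then (8) is valid for $S$. Moreover, (8) implies*

$$c'z\ge\sum_lw_l(x)f(\beta_l) \tag{9}$$

*for every $c$ and every convex function $f\le f_c$ that is finite at $\beta_0,\dots,\beta_N$.*

*Proof* Note that $u(x,\cdot)$ is affine on each interval $[\gamma_k,\gamma_{k+1}]$.

Let $(x,z)\in S$ and $\sigma=a'x$. Put $\tau_0=1$ and $\tau_M=0$. For $1\le k<M$, put

$$\tau_k:=\begin{cases}1&\text{if }\gamma_{k+1}\le\sigma,\\ u(x,\gamma_k)_+/(\sigma-\gamma_k)&\text{if }\gamma_k<\sigma<\gamma_{k+1},\\ 0&\text{if }\sigma\le\gamma_k.\end{cases}$$

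These numbers lie in $[0,1]$ and are nonincreasing in $k$. Set $(\lambda_k,\sigma_k,z^k):=(\tau_{k-1}-\tau_k)(1,\sigma,z)$. The first line of (8) holds, and the second becomes $\tau_k(\sigma-\beta)\ge u(x,\beta)$.

This follows directly from the hypothesis in the first and third cases. It also does so in the second case when $u(x,\gamma_k)\le0$. Otherwise, the function $\beta\mapsto\tau_k(\sigma-\beta)-u(x,\beta)$ is affine on $[\gamma_k,\gamma_{k+1}]$, vanishes at $\gamma_k$, and is nonnegative at $\sigma$. It is therefore nonnegative at $\gamma_{k+1}$. This proves validity.

Now take any solution of (8). We claim that

$$\sum_{k=1}^M(\sigma_k-\beta\lambda_k)_+\ge u(x,\beta)\quad\text{for all }\beta\in\mathbb R. \tag{10}$$

On $[\gamma_k,\gamma_{k+1}]$, this follows by interpolating the two inequalities for index $k$. For $\beta\le\gamma_1$, we have $u(x,\beta)=a'x-\beta=\sum_k(\sigma_k-\beta\lambda_k)$. For $\beta\ge\gamma_M$, we have $u(x,\beta)=0$. This proves the claim.

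The function $f$ is finite at the $\beta_l$ and at the points $\sigma_k/\lambda_k$ with $\lambda_k>0$. On this finite set it agrees with a function $c_0+c_1\sigma+\sum_j\delta_j(\sigma-\eta_j)_+$ in which all $\delta_j\ge0$. Using (10), we obtain

$$\begin{aligned}
c'z\ge\sum_{\lambda_k>0}\lambda_kf(\sigma_k/\lambda_k)&=c_0+c_1a'x+\sum_j\delta_j\sum_k(\sigma_k-\eta_j\lambda_k)_+\\
&\ge c_0+c_1a'x+\sum_j\delta_ju(x,\eta_j)=\sum_lw_l(x)f(\beta_l).\qquad\square
\end{aligned}$$

From here on, let $X=\{0,1\}^n$ and $a>0$; negative entries of $a$ can be removed by complementing variables. Choose any set $J$ of variables to remain in the seed. Number the variables so that $J=\{1,\dots,\nu\}$ and $a_1\ge\dots\ge a_\nu$. Put $\alpha_k:=a_1+\dots+a_k$, with $\alpha_0=0$. For $\sigma\ge0$, let $k(\sigma)$ be the least $k\in\{0,\dots,\nu\}$ with $\alpha_k\ge\sigma$, and let $k(\sigma)=\nu$ if there is none.

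With $\mathbf e_i$ denoting the unit vectors, the binary points

$$\xi^0:=\sum_{j\in J}\mathbf e_j,\qquad \xi^j:=\xi^0-\mathbf e_j\ \ (j\in J),\qquad \xi^i:=\xi^0+\mathbf e_i-\sum_{j\le k(a_i)}\mathbf e_j\ \ (i\notin J)$$

are the vertices of an $n$-simplex $\Delta_J$. Let $w_0,\dots,w_n$ be its barycentric coordinates, and let $\beta_l:=a'\xi^l$.

For a function $f$, put $g(\sigma):=f(\alpha_\nu+\sigma)-f(\alpha_\nu)$ and

$$\theta(\sigma):=g(\sigma-\alpha_{k(\sigma)})-\sum_{j\le k(\sigma)}g(-a_j).$$

Then

$$\sum_lw_l(x)f(\beta_l)=f(\alpha_\nu)+\sum_{j\in J}g(-a_j)(1-x_j)+\sum_{i\notin J}\theta(a_i)x_i, \tag{11}$$

because both sides are affine in $x$ and agree at the vertices of $\Delta_J$.

For a single convex $f$, the right side of (11) is the exactly lifted bound of Shi et al. [17]. For $f(\sigma)=(\sigma-\beta)_+$, it is essentially the continuous cover bound of Marchand and Wolsey [13]. The next lemma is thus known, and we give a short proof for completeness.

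**Lemma 3** *For these $w_l$ and $\beta_l$, we have $u(x,\beta)\le(a'x-\beta)_+$ for all $x\in\{0,1\}^n$ and $\beta\in\mathbb R$.*

*Proof* Use (11) with $f=(\,\cdot-\beta)_+$, and put $\mu:=\alpha_\nu-\beta$. We show that $\theta$ is superadditive on $\mathbb R_+$ and that

$$\theta(\sigma)\le g(\sigma-a(T))-\sum_{j\in T}g(-a_j)\qquad\text{for all }\sigma\ge0,\ T\subseteq J, \tag{12}$$

where $a(T)=\sum_{j\in T}a_j$. Since $\theta(0)=0$, the lemma then follows by taking $T=\{j\in J:x_j=0\}$ and $\sigma=\sum_{i\notin J}a_ix_i$.

*Case $\mu\le0$.* Here $g(\sigma)=(\sigma+\mu)_+$ and $\theta(\sigma)=(\sigma-\alpha_\nu+\mu)_+$. Both claims are immediate.

*Case $\mu>0$.* Here $g(\sigma)=\max\{\sigma,-\mu\}$. Let $\epsilon_j:=(a_j-\mu)_+$, and let $E_t:=\sum_{j\le\min\{t,\nu\}}\epsilon_j$ for $t\in\mathbb Z_+$. The right side of (12) equals $\sigma-\rho_T(\sigma)$, where

$$\rho_T(\sigma):=\sum_{j\in T}\epsilon_j-(a(T)-\mu-\sigma)_+.$$

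Define $\rho(\sigma):=\min_{t\in\mathbb Z_+}\max\{E_t,\ \sigma-t\mu\}$. This function is subadditive, because $E_{t+t'}\le E_t+E_{t'}$. It suffices to prove that $\rho_T(\sigma)\le\rho(\sigma)$ for all $T$, with equality for $T=\{1,\dots,k(\sigma)\}$. Indeed, this gives both $\theta(\sigma)=\sigma-\rho(\sigma)$ and (12).

Let $t^*$ be the number of $j\in T$ with $a_j>\mu$. For $t\ge t^*$, we have $\rho_T(\sigma)\le E_{t^*}\le E_t$. For $t<t^*$, the bound $a(T)\ge\sum_{j\in T}\epsilon_j+t^*\mu$ gives $\rho_T(\sigma)\le\sigma-(t^*-1)\mu\le\sigma-t\mu$. Thus $\rho_T\le\rho$.

Now let $k=k(\sigma)$ and $T=\{1,\dots,k\}$. In each of the following cases we give a $t$ with $\max\{E_t,\sigma-t\mu\}\le\rho_T(\sigma)$.

1. If $\sigma<\alpha_k-\mu$, then $k\ge1$ and $\sigma>\alpha_{k-1}$, so $a_k>\mu$. Hence $\rho_T(\sigma)=\sigma-(k-1)\mu\ge E_{k-1}$. Take $t=k-1$.
2. If $\sigma\ge\alpha_k-\mu$ and $E_k=E_\nu$, then $\rho_T(\sigma)=E_\nu$. Take $t$ large.
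3. If $\sigma\ge\alpha_k-\mu$ and $E_k<E_\nu$, then $\rho_T(\sigma)=E_k$, $k<\nu$, and $a_{k+1}>\mu$. Hence $\sigma\le\alpha_k=E_k+k\mu$. Take $t=k$. □

**Theorem 6** *Let $X=\{0,1\}^n$, $a>0$, and $J\subseteq\{1,\dots,n\}$. Then system (8) for $\Delta_J$ is valid for $S$. It has at most $n+1$ constraints in $\hat Z$ and at most $2n$ further linear inequalities. If $Z(\beta_l)\ne\emptyset$ for $l=0,\dots,n$, then:*

(i) *The system implies the lifted inequality (9) with $f=f_c$ for every $c\in\mathbb R^q$.*

(ii) *A point $(x,z)$ with $x\in\Delta_J$ extends to a solution of the system if and only if $(x,z)\in\operatorname{conv}(S)$.*

*Proof* Validity and (i) follow from Lemma 3 and Proposition 3. The size bound holds because $M\le n+1$.

The "if" part of (ii) follows from validity and convexity. Conversely, let $(x,z)$ extend to a solution, with $x\in\Delta_J$. Then all $w_l(x)\ge0$, and the minimum of $c'z$ over the compact convex set $\sum_lw_l(x)Z(\beta_l)$ is $\sum_lw_l(x)f_c(\beta_l)$. By (i) and separation, $z$ belongs to this set. Hence $(x,z)=\sum_lw_l(x)(\xi^l,\hat z^l)$ for some $\hat z^l\in Z(\beta_l)$, and each $(\xi^l,\hat z^l)$ lies in $S$. □

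Part (ii) is the conic counterpart of the statement that a lifted inequality defines a facet. In particular, for every $c$, none of the coefficients $\theta(a_i)$ can be increased.

*Example 1* Section 4 of [4] considers the constraint $\sqrt{(a'x-\delta)^2+\zeta^2}\le t$, with $a>0$, $\delta>0$, and binary $x$. It derives exponentially many inequalities of the form

$$\sqrt{(\pi'x-\delta)^2+\zeta^2}\le t, \tag{13}$$

in which $\pi_i=a_i$ if $a_i<\delta$, and $\pi_i\in\{a_i,2\delta-a_i\}$ otherwise. Add any upper bound on $t$ that leaves $Z$ nonempty, and take $J=\emptyset$.

For $|\eta|\le1$, we have $t+\eta\zeta\ge\sqrt{1-\eta^2}\,|\sigma-\delta|$ on $Z$. By Proposition 3, system (8) implies $t+\eta\zeta\ge\sqrt{1-\eta^2}\,L(x)$, where

$$L(x):=\delta+\sum_i(|a_i-\delta|-\delta)x_i.$$

Summing the conic constraints in (8) gives the same bound with $|a'x-\delta|$ in place of $L(x)$. For $x\ge0$, we have $\pi'x-\delta\le a'x-\delta$ and $\delta-\pi'x\le L(x)$. Hence $t+\eta\zeta\ge\sqrt{1-\eta^2}\,|\pi'x-\delta|$ for all $|\eta|\le1$, which is (13). So one system (8), together with $x\ge0$, implies the whole family.

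## 5 The linear case

Let $\mathcal K=\mathbb R_+$. Every direction is then extreme, and $\Gamma(v)+\mathcal K=[\varphi_1(v),\infty)$ whenever $G(v)\neq\emptyset$. The hypotheses of Theorems 1 and 4 coincide. Theorem 3 reduces to scalar sequence-independent lifting [3, 8, 18], with convex lifting terms as in [7].

For $\mathcal K=\mathbb R^p_+$ with $p\ge2$, the two procedures already differ. The extreme directions are the multiples of the unit vectors, so a vector lifting treats the $p$ rows of the seed separately. When Theorem 4 applies, the $\Gamma$-inequality also lifts every nonnegative combination of the rows. Taking $\mathcal K=\mathbb R^p_+$ in Proposition 1 shows that this can account for the entire integrality gap of a linear mixed-integer program.

## 6 Final remarks

We have identified what conic lifting with vector coefficients can achieve, and have shown that set coefficients give stronger and more compact inequalities. The comparisons are for a fixed seed. Theorem 3 holds in the generality of [4], but our guarantees of strength need more. Theorem 4 requires superadditivity in all directions, while Theorems 5(ii)–(iii) and 6 require parallel columns. We do not know whether, for general columns, superadditivity of $\Phi$ alone yields a small conic system that implies all vector liftings. The choice of $J$ in Theorem 6 and the computational value of the new inequalities also remain to be studied.
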